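# THE CUTTING PLANE ALGORITHM WITHOUT SUBPROBLEMS: CONVERGENCE OF THE ITERATES AND THE NUMBER OF CUTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a monotone variational inequality on a compact convex subset of $R^n$, the cutting plane algorithm can be run without a subproblem by generating each cut at the current master solution. This paper asks whether the master solutions then converge and how many cuts are needed. Both answers depend on ties in the master problem. Suppose that ties do not occur or are broken consistently, e.g., lexicographically or by least norm. Then, for every continuous strictly monotone mapping, the algorithm either stops with a solution or its entire sequence converges to the solution. For strongly monotone Lipschitz gradient mappings, with $n$ and the condition number fixed, the worst-case number of iterations over consistent runs for reducing the master value to $\varepsilon$ is $\Theta(\varepsilon^{-1}\log^{n-1}(1/\varepsilon))$. With arbitrary ties, even the identity mapping admits divergent runs and runs of length $\Omega(\varepsilon^{-n/2})$ when $n\ge2$. Finally, the exponent of $1/\varepsilon$ for consistent runs exceeds one for certain asymmetric linear mappings on $R^4$ arbitrarily close to the identity.

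## 1. INTRODUCTION

The cutting plane algorithm of Cheney and Goldstein (1959) and Kelley (1960) was carried over to equilibrium problems by Zuhovickii et al. (1969) (see also Auslender, 1976). Nguyen and Dupuis (1984) added a line search and applied it to traffic assignment. Lawphongpanich and Hearn (1991) derived these methods from a maximin problem. In their framework, the method of Zuhovickii et al. is the cheapest way of generating nontangential cuts, since it requires no subproblem at all.

Dropping the subproblem weakens the convergence theory. With exact subproblems, every limit point of the master solutions is optimal. Without them, the known arguments give only a subsequence converging to the solution $u^*$ of the variational inequality (VI). For strongly monotone mappings, Lawphongpanich and Hearn recover the entire sequence when $u^*$ is a 'strong' solution, i.e., $F(u^*)\cdot(x-u^*)>0$ for every feasible $x\ne u^*$. On a polytope, this forces $u^*$ to be a vertex. As for the rate, the usual compactness argument gives $O(\varepsilon^{-n})$ iterations, and we know of no better published bound for this algorithm.

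More is known for methods which choose other points. Complexity bounds are available for level and center methods (Lemaréchal et al., 1995, Goffin et al., 1997, and Nemirovski et al., 2010). Crouzeix et al. (2000) study the monotonicity conditions which make cutting planes applicable, and Hough (2026) proves that the limit points of the Frank-Wolfe algorithm solve monotone VIs. These results do not cover the unregularized master solutions.

This paper removes the 'strong' solution hypothesis and determines the worst-case number of cuts for strongly monotone Lipschitz gradient mappings in fixed dimension. Both results assume that ties in the master problem are broken consistently, and both are false otherwise. Section 2 states the algorithm and defines consistency. Section 3 proves convergence. Section 4 gives matching upper and lower bounds and shows that the gradient assumption is needed. Section 5 concludes the paper.

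## 2. THE ALGORITHM AND CONSISTENT RUNS

Let $S\subset R^n$ be nonempty, compact and convex, and let $F:S\to R^n$ be continuous. Write
$$c(x,u)=F(x)\cdot(x-u).$$
A point $u^*\in S$ solves the VI if $c(u^*,u)\le0$ for all $u\in S$. The solution set is nonempty and compact. Throughout, $F$ is monotone, i.e., $c(x,y)+c(y,x)\ge0$. Hence $c(x,u^*)\ge0$ for every $x\in S$ and every solution $u^*$.

**The Subproblem-Free Cutting Plane Algorithm (SFCP)**

Step 0: Choose $u^0\in S$ and set $k=1$.

Step 1: Let $p^k=(w^k,u^k)$ be an optimal solution of the $k^{th}$ master problem
$$\max\{w:\ w\le c(u^i,u)\ \text{ for } i=0,\dots,k-1,\ \ u\in S\}.$$

Step 2: If $w^k=0$, stop. Otherwise, increase $k$ by one and go to Step 1.

This is algorithm CPVI of Lawphongpanich and Hearn with $x^k=u^k$. The values $w^k$ are nonincreasing, and every solution $u^*$ satisfies
$$0\le\min_{i<k}c(u^i,u^*)\le w^k. \tag{1}$$

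The mapping $F$ is *paramonotone* if, in addition, $c(x,y)+c(y,x)=0$ implies $F(x)=F(y)$. Strictly monotone mappings and gradients of convex functions are paramonotone. For such $F$,
$$c(x,y)=c(y,x)=0\quad\text{implies}\quad c(x,\cdot)=c(y,\cdot). \tag{2}$$
In particular, $c(x,u^*)=0$ implies that $x$ is a solution. So, if SFCP stops, (1) shows that an earlier iterate is a solution.

**Example 1 (Euclid's algorithm):** Let $F(u)=u$, $S=[-1,1]$ and $u^0<0$, so that $u^1=1$. Suppose that $-a<0<b$ are the iterates nearest to zero on its two sides. Their cuts are $a(a+u)$ and $b(b-u)$. These cross at $u=b-a$ with value $ab$, and every other cut is at least $ab$ there. The unique master solution is therefore
$$u=b-a,\qquad w=ab.$$
Thus SFCP performs the subtractive Euclidean algorithm on $(a,b)$. It never stops if $u^0$ is irrational. If $u^0=-1/K$, then $u^k>1/2$ and $w^k>1/(2K)$ for $1\le k\le K/2$. By contrast, an exact subproblem would place the cut at $(b-a)/2$ and at least halve $ab$ in every iteration.

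In higher dimensions, the master problem may have several solutions. Call $\sum_{j=1}^k\theta_jp^j$ a *backward combination* if $\theta$ is a probability vector with $\theta_k<1$, and use the same term for $\sum_{j=1}^k\theta_ju^j$. A run is **consistent** if, for every $k$, no backward combination of $p^1,\dots,p^k$ is feasible to the $k^{th}$ master problem. The next lemma shows that standard rules, including the lexicographic one familiar from Gomory (1963), have this property.

**Lemma 1:** A run is consistent if

(a) every master problem has a unique solution, or

(b) $u^k$ is always the lexicographically smallest optimal $u$, or

(c) $u^k$ always minimizes one fixed strictly convex function $\varphi:R^n\to R$ among the optimal $u$.

**Proof:** Case (a) is contained in (b). Suppose that a backward combination $(w,u)$ is feasible. Since $w\ge w^k$, it is optimal, and $w^j=w^k$ whenever $\theta_j>0$. For such $j<k$, the point $p^k$ is optimal in the $j^{th}$ master problem. It differs from $p^j$, which violates cut $j$. So the rule strictly prefers $u^j$ to $u^k$. By convexity it strictly prefers $u$ to $u^k$, contradicting the choice of $u^k$. □

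Consistency enters the convergence proof and the upper bound only through the following lemma. Its use of Helly's theorem to select a small basis is standard (see Amenta, 1994). Intervals of indices are written $[s,k]$ and $[s,k)$.

**Lemma 2:** In a consistent run, for each $k\ge1$ there is a set $B_k\subseteq[0,k)$ with $|B_k|\le n+1$ such that

(i) $\min_{i\in B_k}c(u^i,u)\le w^k$ for all $u\in S$, and

(ii) for each $1\le s<k$, some probability vector $\lambda$ on $B_k\cap[s,k)$ satisfies
$$\sum_i\lambda_i\,c(u^i,u^j)\le w^s\qquad\forall j\in[s,k].$$

In particular, $k-1\in B_k$ for $k\ge2$.

**Proof:** Let $Z$ be the union of the set of backward combinations and the set $\{(w,u):w>w^k,\ u\in S\}$. Both sets are convex, and a proper convex combination of one point from each lies in the second. So $Z$ is convex. No point of $Z$ satisfies all $k$ cuts, although the cuts have a common point. By Helly's theorem in $R^{n+1}$, there is a set $B_k$ of at most $n+1$ cuts such that every point of $Z$ violates one of them. Letting $w\downarrow w^k$ gives (i).

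Let $\theta$ be a probability vector on $[s,k]$ with $\theta_k<1$. The point $\sum\theta_jp^j$ satisfies every cut $i<s$. It therefore violates a cut $i\in B_k\cap[s,k)$, i.e.,
$$\sum_j\theta_j\,c(u^i,u^j)<\sum_j\theta_jw^j\le w^s.$$
By continuity, the minimum of the left side over $i\in B_k\cap[s,k)$ is at most $w^s$ for every probability vector on $[s,k]$. The minimax theorem gives (ii). □

## 3. CONVERGENCE OF THE MASTER SOLUTIONS

**Theorem 3:** Let $F$ be continuous and paramonotone. In an infinite consistent run of SFCP, every limit point of $\{u^k\}$ solves the VI. If $F$ is strictly monotone, the entire sequence converges to the unique solution.

**Proof:** For $i<k$ we have $0<w^k\le c(u^i,u^k)$. Taking $i$ and $k$ along one convergent subsequence shows that $w^k\to0$. Taking them along two shows that $c\ge0$ on $\Gamma\times\Gamma$, where $\Gamma$ is the set of limit points. Since the iterates approach $\Gamma$ and $c$ is uniformly continuous,
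$$\eta_s=\sup_{i,j\ge s}\,\{-c(u^i,u^j)\}\to0\quad\text{as } s\to\infty.$$

By (1), $\inf_ic(u^i,u^*)=0$. No term is zero, for then $u^i$ would be a solution and $w^{i+1}=0$. Hence some $z\in\Gamma$ has $c(z,u^*)=0$, and $\Gamma$ contains a solution.

Call affinely independent points $z_1,\dots,z_t$ a *chain* if $z_t$ is not a solution and there are intervals $I_m=[s_m,k_m]$, with $s_m\to\infty$, such that

- each of $z_1,\dots,z_t$ is the limit of a sequence $u^{j_m}$ with $j_m\in I_m$, and
- $\max_{j\in I_m}|c(z_t,u^j)|\to0$.

A limit point which is not a solution is a chain of length one, with one-element intervals. We show that every chain can be extended. This is a contradiction, since $t\le n+1$.

The function $c(z_t,\cdot)$ is positive on the solution set. Let $2\delta$ be its minimum there. For large $m$ we have $c(z_t,u^j)<\delta$ on $I_m$. Let $e_m$ be the first index after $k_m$ with $c(z_t,u^{e_m})\ge\delta$. It exists because $\Gamma$ contains a solution.

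Apply Lemma 2(ii) to $[s_m,e_m]$, and let $i_m\in[s_m,e_m)$ carry the largest weight. This weight is at least $1/(n+1)$, so
$$-\eta_{s_m}\le c(u^{i_m},u^j)\le(n+1)(w^{s_m}+\eta_{s_m})\qquad\forall j\in[s_m,e_m].$$
Pass to a subsequence on which $u^{i_m}\to z_{t+1}$ and $u^{e_m}\to y$. Then $c(z_{t+1},u^j)\to0$ uniformly for $j\in[s_m,e_m]$. In particular,
$$c(z_{t+1},z_t)=c(z_{t+1},y)=0.$$

Since $i_m<e_m$, we have $c(z_t,z_{t+1})\le\delta$, so $z_{t+1}$ is not a solution. Also $c(z_t,z_{t+1})\ne0$. Otherwise (2) would give $c(z_t,y)=0$, whereas $c(z_t,y)\ge\delta$. Thus the affine function $c(z_t,\cdot)$ vanishes at $z_1,\dots,z_t$ but not at $z_{t+1}$. The $t+1$ points are affinely independent and form a chain with the intervals $[s_m,e_m]$. □

Neither consistency nor paramonotonicity can be omitted.

**Example 2:** Let $F(u)=u$, $S=[-1,1]\times[0,1]$ and $u^0=(-a,0)$, with $a\in(0,1/2)$ irrational. Let $t_j$ and $\omega_j<1$ be the iterates and values of Example 1 started at $-a$. Then
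$$(t_1,1),\ (t_1,0),\ (t_2,1),\ (t_2,0),\ \dots$$
is a run of SFCP. Indeed, when $(t_j,1)$ or $(t_j,0)$ is chosen, the earlier cuts generated on the first axis bound the master value by $\omega_j$, and both points attain this bound for those cuts. For $i<j$, the cut from $(t_i,1)$ is dominated by the cut from $(t_i,0)$. The cut from $(t_j,1)$ equals $1$ at $(t_j,0)$. So every choice is optimal. The limit point $(0,1)$ is not a solution.

**Example 3:** Let $F(u)=(u_2,-u_1)$ on the unit disk, with $u^0=(1,0)$. This mapping is monotone, and $c(x,u)=|x||u|\sin(\arg u-\arg x)$. The unique master solution $u^k$ is the unit vector with argument $\pi(1-2^{-k})$. The iterates tend to $(-1,0)$, but the only solution is the origin.

## 4. THE NUMBER OF CUTS

Example 1 shows that $u^k$ does not converge uniformly in the starting point. We therefore count
$$N(\varepsilon)=|\{k\ge1:w^k>\varepsilon\}|.$$
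If $F$ is strongly monotone with modulus $\alpha$, then $w^k\le\varepsilon$ and (1) imply that an earlier iterate is within $\sqrt{\varepsilon/\alpha}$ of $u^*$.

### 4.1: An Upper Bound for Gradient Mappings

In this subsection the run is consistent, and $F=\nabla f$ is strongly monotone with modulus $\alpha$ and Lipschitz with constant $\beta$ on $S$. Let $\kappa=\beta/\alpha$, and let $D$ be the diameter of $S$. The letter $C$ denotes constants depending only on $n$ and $\kappa$. We have
$$c(x,y)=f(x)-f(y)+R(x,y),\qquad \tfrac\alpha2|x-y|^2\le R(x,y)\le\tfrac\beta2|x-y|^2, \tag{3}$$
where $R(x,y)=f(y)-f(x)-F(x)\cdot(y-x)$. Write $f_j=f(u^j)$, $f^*=f(u^*)=\min_Sf$ and $c_{ij}=c(u^i,u^j)$.

The next three lemmas concern one *phase*, the interval $P=\{k\ge1:\varepsilon<w^k\le2\varepsilon\}$. After rescaling $f$ and $u$, assume that $\varepsilon=\alpha=1$ and $\beta=\kappa$. Then
$$c_{ij}>1\quad\text{for } i<j \text{ in } P. \tag{4}$$

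The values $f_j$ may jump up, but they can only fall slowly. The proof bounds the number of such excursions of each height and shows that they are nested at most $n$ deep.

**Lemma 4:** Let $[s,k]\subseteq P$ with $s<k$, and let $m=\min_{j\in[s,k]}f_j$. Then

(i) $f_k\ge f_{k-1}-2$,

(ii) some $i\in B_k\cap[s,k)$ has $f_i\le m+2$, and

(iii) some point $z$ satisfies $|u^j-z|^2\le4+2(f_j-m)$ for all $j\in[s,k]$.

**Proof:** By Lemma 2(ii) and (3),
$$\sum_i\lambda_i\left(f_i-f_j+\tfrac12|u^i-u^j|^2\right)\le2\qquad\forall j\in[s,k].$$
For (i), take $s=k-1$ and $j=k$. For (ii), take $j$ with $f_j=m$. For (iii), take $z=\sum\lambda_iu^i$ and use $f_i\ge m$. □

**Lemma 5:** Let $W\subseteq P$ be an interval on which $f_j\ge v$, and let $h\ge1$.

(i) At most $Ch^{1+n/2}$ indices $j\in W$ have $f_j\le v+h$.

(ii) $W$ contains at most $C$ disjoint intervals $[s,k]$ on which $f_j\le v+3h$ and for which $f_s-f_k\ge h/2$.

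**Proof:** Assume $|W|\ge2$, and take $z$ from Lemma 4(iii) applied to $W$.

(i) The points $(f_j,u^j)$ in question satisfy $v\le f_j\le v+h$ and $|u^j-z|^2\le6h$. By (3) and (4), no two of them have both $|f_i-f_j|\le1/2$ and $|u^i-u^j|^2\le1/\kappa$. Comparing volumes gives the bound.

(ii) Indices in $W$ with $f_i,f_j\le v+3h$ satisfy
$$|u^j-z|^2\le10h,\qquad|u^i-u^j|^2\le40h,\qquad|c_{ij}|\le Ah,$$
where $A=3+20\kappa$. Put $r=n+2$, and fix $\delta>0$ with $r!\,A^{r-1}\delta<(2r+2)^{-r}$. By (i), we may assume $h\ge2/\delta$.

We first show that each of the intervals $[s,k]$ contains indices $i,j$ with $c_{ij}<-\delta h$. Assume the contrary. For $t=1,\dots,r+1$, let $k_t$ be the first index in $[s,k]$ with
$$f_{k_t}\le f_s-\frac{th}{2r+2}.$$
Let $\psi_t=\sum_i\lambda_ic(u^i,\cdot)$, with $\lambda$ given by Lemma 2(ii) for $[s,k_t]$. Consider the $r\times r$ matrix
$$M_{tt'}=\psi_t(u^{k_{t'+1}})/h .$$
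All its entries are at most $A$ in absolute value. For $t'<t$, we have $-\delta\le M_{tt'}\le2/h\le\delta$. For $i\in[s,k_t)$, we have $c_{i,k_{t+1}}\ge f_i-f_{k_{t+1}}\ge h/(2r+2)$, so $M_{tt}\ge1/(2r+2)$. Every permutation other than the identity uses an entry below the diagonal. Hence $\det M>0$ by the choice of $\delta$. This is impossible, because $n+2$ affine functions on $R^n$ are linearly dependent.

Select such a pair $(i,j)$ in each interval. If $(i',j')$ belongs to a later interval, then $c_{ij'}>0$ by (4). The gradient of $R(u^i,\cdot)$ is $F(\cdot)-F(u^i)$, whose norm is at most $\kappa\sqrt{40h}$ on the segment from $u^j$ to $u^{j'}$. Therefore
$$\delta h<c_{ij'}-c_{ij}\le|f_j-f_{j'}|+\kappa\sqrt{40h}\,|u^j-u^{j'}|.$$
So the selected points $\big((f_j-v)/h,\ (u^j-z)/\sqrt h\big)$ are separated by a distance depending only on $n$ and $\kappa$. They lie in a fixed bounded set, and their number is at most $C$. □

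Say that an interval $I\subseteq P$ has *depth at most $d$* if $|B_k\cap I|\le d$ for all $k\in I$. An interval of depth zero has a single element, because $k-1\in B_k$.

**Lemma 6:** Let $I=[s,e]\subseteq P$ have depth at most $d$, where $1\le d\le n$. If $\max_If_j-\min_If_j\le h$ and $h\ge1$, then
$$|I|\le Ch(1+\log h)^{d-1}.$$

**Proof:** Let $m_k=\min_{j\in[s,k]}f_j$, and call $k\in I$ *low* if $f_k\le m_k+2$. The index $s$ is low. Since $m_k$ is nonincreasing,
$$W(v,g)=\{k\in I:v\le m_k<v+g\}$$
is an interval on which $f_j\ge v$. By Lemma 5(i), each $W(v,1)$ contains at most $C$ low indices. So $I$ contains at most $Ch$ of them.

The other indices form at most $Ch$ maximal intervals, called *excursions*. Let $J$ be an excursion and $k\in J$. Lemma 4(ii) gives $i\in B_k\cap I$ with $f_i\le m_k+2\le m_i+2$. This index is low and lies outside $J$. Hence $J$ has depth at most $d-1$. For $d=1$, each excursion is a single index, and the lemma follows.

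Let $d\ge2$ and proceed by induction. On an excursion $J$, the value $m_k$ is a constant $m_J$. Define the *height* of $J$ as $\max_Jf_j-m_J$. It is at most $h$, and it bounds the variation of $f_j$ on $J$. By induction, the excursions of height less than $8$ have total length at most $Ch$.

Now fix $g\in\{8,16,32,\dots\}$ with $g\le h$, and consider excursions with height in $[g,2g)$. Unless $J$ ends at $e$, its last index $k$ is followed by a low index, so $f_k\le m_J+4$ by Lemma 4(i). From its maximum on $J$ to the end of $J$, the value $f_j$ then falls by at least $g-4\ge g/2$. If $m_J\in[v,v+g)$, then $J\subseteq W(v,g)$ and $f_j\le v+3g$ on $J$. By Lemma 5(ii), there are at most $C$ such excursions for each $v$, and hence at most $Ch/g$ in all.

By induction, each has length at most $Cg(1+\log h)^{d-2}$. Summing over the at most $\log_2h$ values of $g$ completes the proof. □

**Theorem 7:** Let $F=\nabla f$ be strongly monotone with modulus $\alpha$ and Lipschitz with constant $\beta$. Every consistent run of SFCP satisfies, for $0<\varepsilon\le\beta D^2$,
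$$N(\varepsilon)\le C(n,\beta/\alpha)\,\frac{\beta D^2}{\varepsilon}\left(1+\log\frac{\beta D^2}{\varepsilon}\right)^{n-1}.$$

**Proof:** Work first in the original units. From $c(u^0,u^1)\ge c(u^0,u^*)$ and (3), we get $f_1-f^*\le\beta D^2/2$. For $k\ge2$, the inequality $w^k\le c_{1k}$ then gives
$$w^k+(f_k-f^*)\le\beta D^2. \tag{5}$$

Consider the rescaled phase $P$, on which $0\le f_k-f^*\le H=\beta D^2/\varepsilon$. By Lemma 5(i), at most $C$ of its indices have $f_k\le f^*+2$. Deleting them leaves at most $C+1$ intervals.

For each $k\in P$, Lemma 2(i) gives $i\in B_k$ with $f_i-f^*\le c(u^i,u^*)\le2$. This index either precedes $P$ or has been deleted. So each remaining interval has depth at most $n$, and Lemma 6 yields
$$|P|\le CH(1+\log H)^{n-1}.$$

By (5), every $k\ge2$ with $w^k>\varepsilon$ lies in the phase belonging to one of the tolerances $2^j\varepsilon<\beta D^2$, $j\ge0$. The bounds for these phases decrease geometrically, and their sum gives the result. □

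### 4.2: A Matching Lower Bound

Example 1 already gives $N(\varepsilon)=\Omega(1/\varepsilon)$ without ties. To obtain the logarithms, we prescribe a run and then find a rule of type (c) which produces it. Let $E_k$ be the set of optimal $u$ in the $k^{th}$ master problem.

**Lemma 8:** Let $S$ be a polytope, and let $u^0,\dots,u^N$ be the beginning of a run. Suppose that, for each $k\le N$, no backward combination of $u^1,\dots,u^k$ lies in $E_k$. Then rule (c) of Lemma 1 produces these iterates for some strictly convex $\varphi$.

**Proof:** The cone generated by the polytope $E_k-u^k$ is closed. It does not meet $\operatorname{conv}\{u^j-u^k:1\le j<k\}$, since a short step from $u^k$ along a common vector would be a backward combination in $E_k$. By separation, there is a vector $g_k$ with $g_k\cdot(u-u^k)\ge0$ on $E_k$ and $g_k\cdot(u^j-u^k)<0$ for $1\le j<k$. Define successively
$$\varphi_k(u)=\xi_k+\mu_k\,g_k\cdot(u-u^k)+|u-u^k|^2.$$
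Here $\xi_k$ exceeds $\max_S\varphi_j$ for all $j<k$, and $\mu_k\ge0$ is so large that $\varphi_k(u^j)\le\xi_j$ for all $1\le j<k$. The function $\varphi=\max_k\varphi_k$ is strictly convex. It equals $\xi_k$ at $u^k$ and exceeds $\xi_k$ elsewhere on $E_k$. □

**Theorem 9:** Let $F(u)=u$ and $S=[-1,1]^n$. For each $\varepsilon\in(0,1/8]$, there are a starting point and a strictly convex $\varphi$, both depending on $\varepsilon$, for which rule (c) gives
$$N(\varepsilon)\ge\frac{\log^{n-1}(1/\varepsilon)}{C(n)\,\varepsilon}.$$

**Proof:** The run attaches nested excursions to the slow descent of Example 1. They are spaced like the circles of Ford (1938), which prevents one excursion from cutting off another.

*The index set.* For an integer $L\ge0$, define $\ell_L$ on $\{0,\dots,L\}$ as follows. For each reduced fraction $p/q\in(0,1)$ with $4nq^2\le L$, put
$$\ell_L(\lfloor Lp/q\rfloor)=\lfloor L/(4nq^2)\rfloor,$$
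and put $\ell_L=0$ elsewhere. Distinct fractions differ by at least $1/(qq')$. If their assigned values are $\ell,\ell'\ge1$, their positions therefore differ by at least $L/(qq')-1\ge4n\sqrt{\ell\ell'}-1$. So $\ell_L$ is well defined, and
$$|m-m'|\ge1+4(n-1)\sqrt{\ell_L(m)\ell_L(m')}\qquad\text{for } m\ne m'. \tag{6}$$

Let $\Lambda_1(L)=\{0,\dots,L\}$ and
$$\Lambda_d(L)=\{(m,l):0\le m\le L,\ l\in\Lambda_{d-1}(\ell_L(m))\}.$$
All entries of a member of $\Lambda_d(L)$ are at most $L$.

We have $|\Lambda_d(L)|=\Omega(L\log^{d-1}L)$ by induction on $d$. Indeed, for large $L$, each fraction with $q\le L^{1/4}$ contributes $\Omega(Lq^{-2}\log^{d-2}L)$ members. The sum of $q^{-2}$ over reduced fractions in $(0,1)$ with $q\le Q$ is asymptotic to $(6/\pi^2)\log Q$.

*The points.* Define $0=r_0<r_1<\cdots$ by $r_j(r_j-r_{j-1})=1$. Then $r_j^2-r_{j-1}^2\le2$, and so
$$r_j\le\sqrt{2j},\qquad r_j(r_j-r_{j'})\ge j-j'\quad\text{for } j'<j.$$
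Set
$$L=\lfloor1/(4\varepsilon)\rfloor,\qquad\tau=1/(2L),\qquad t_m=(L+m)\tau,\qquad\omega_m=\tau\,t_{m+1}.$$
Then $\varepsilon\le\tau/2<\omega_m\le2\tau$ for $0\le m\le L$. To $l\in\Lambda_n(L)$ assign the point
$$x(l)=\left(t_{l_1},\ \sqrt{\omega_{l_1}}\,r_{l_2},\ \dots,\ \sqrt{\omega_{l_1}}\,r_{l_n}\right).$$
It lies in $S$, because $l_2,\dots,l_n\le L/(4n)$. Let $u^0=(-\tau,0,\dots,0)$, and let $u^1,u^2,\dots$ list the points $x(l)$ in decreasing lexicographic order of $l$.

*Feasibility.* Cut $0$ is $\tau(\tau+u_1)$, which equals $\omega_{l_1}$ at $x(l)$. Let $l$ precede $l'$ in the list, with the first difference in coordinate $d$. Put $\omega=\omega_{l_1}$ and $\omega'=\omega_{l'_1}$, so that $\omega\le4\omega'$. The entries of $l$ and $l'$ after coordinate $d$ are bounded by $\rho=\ell_{L'}(l_d)$ and $\rho'=\ell_{L'}(l'_d)$, respectively, where $L'$ is determined by their common prefix.

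In the sum $x(l)\cdot(x(l)-x(l'))$, the coordinates before $d$ contribute zero. Coordinate $d$ contributes at least $(l_d-l'_d)\omega'$; for $d=1$ this uses $\tau t_{l_1}\ge\omega'$. Each later coordinate contributes at least $-2\sqrt{\omega\omega'\rho\rho'}\ge-4\omega'\sqrt{\rho\rho'}$. By (6), the sum is at least $\omega'$. So $(\omega',x(l'))$ satisfies all earlier cuts.

*Optimality.* Let $u^k=x(l)$ and $m=l_1$, and let $(w,u)$ be feasible with $w\ge\omega_m$. Cut $0$ gives $u_1\ge t_m$. We also have $u_1\le t_m$. This follows from $t_L=1$ if $m=L$, and from the earlier cut at $(t_{m+1},0,\dots,0)$ if $m<L$. Hence $w^k=\omega_m$, $u^k\in E_k$, and $u_1=t_m$ throughout $E_k$.

*The rule.* Let $y$ be a backward combination of $u^1,\dots,u^k$. Let $d$ be the first coordinate in which some tuple of positive weight differs from $l$. Then $y$ agrees with $u^k$ before coordinate $d$, and $y_d>u^k_d$. If $d=1$, then $y\notin E_k$. If $d>1$, the tuple $(l_1,\dots,l_{d-1},l_d+1,0,\dots,0)$ occurs earlier in the list. Its cut equals $\omega_m$ at $u^k$ and is smaller at $y$, so again $y\notin E_k$.

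Lemma 8 now applies, and $N(\varepsilon)\ge|\Lambda_n(L)|$. □

For $n\ge3$, Theorem 7 is false without consistency. The following example exploits ties on a sphere, as does Nemirovski's example for Kelley's method (see Nesterov, 2004, Section 3.3.2).

**Example 4:** Let $n\ge2$, and keep $F$, $S$, $u^0$, $t_m$ and $\omega_m$ as above. Take a set $Y$ of $\Omega(\tau^{-(n-2)/2})$ unit vectors in $R^{n-1}$ with mutual distances at least $2\sqrt\tau$. For $m=L,\dots,0$, visit the points $(t_m,y)$, $y\in Y$, and then $(t_m,0)$.

For the same $m$, an earlier cut has value $|y-y'|^2/2\ge2\tau$ or $1$ at a later point, and both are at least $\omega_m$. For different $m$, the first coordinate supplies the required value and the other coordinates contribute a nonnegative amount. Optimality follows as before. This run has $N(\varepsilon)=\Omega(\varepsilon^{-n/2})$.

### 4.3: Asymmetric Mappings

Theorem 7 also fails under arbitrarily small asymmetry. Fix $\sigma>0$, and let
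$$F(u)=(u_1,\ u_2+\sigma u_3,\ u_3-\sigma u_2,\ u_4),\qquad S=[-1,1]^3\times[-1,0]. \tag{7}$$
Here $\alpha=1$ and $\beta=\sqrt{1+\sigma^2}$. Write points with $u_4=0$ as $z=(t,y,0)$, where $y=u_2+\mathrm{i}u_3$ is complex. Then
$$c(z,z')=V(z,z')+\tfrac12|z-z'|^2,\qquad V(z,z')=\tfrac12(|z|^2-|z'|^2)+\sigma\operatorname{Im}(\bar yy').$$

The antisymmetric term $V$ has the form of the vertical displacement in the Heisenberg group. The curve below is a rough vertical curve of the kind studied by Kozhevnikov (2011) and Antonelli and Young (2024). The idea is theirs, and we give a direct construction of the version needed here.

**Lemma 10:** There are $\gamma\in(0,1)$, $A>0$ and a continuous curve $z:[0,1]\to[-1,1]^3\times\{0\}$ such that, for $s<s'$,
$$c(z(s),z(s'))\ge A^2(s'-s)^\gamma\quad\text{and}\quad c(z(s'),z(s))\le0.$$

**Proof:** Let $Q=10^4$. Choose $\gamma\in[1/2,1)$ so close to $1$ that
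$$G=\sum_{m\le0}Q^{m(1-\gamma)}\ge5+18/\sigma.$$
For $m\ge1$, put $\rho_m=Q^{-m\gamma/2}$ and $e_m(s)=\exp(\mathrm{i}Q^ms)$. Define
$$Y=\sum_m\rho_me_m,\qquad T=-Gs+\sum_{m<j}\rho_m\rho_j\operatorname{Im}(\bar e_me_j).$$

Let $\Delta=s'-s$, and let primes denote values at $s'$. Expanding $V_0=T-T'+\operatorname{Im}(\bar YY')$ gives
$$V_0=G\Delta+\sum_m\rho_m^2\sin(Q^m\Delta)+\sum_{m<j}\rho_m\rho_j\operatorname{Im}\left[(\bar e_m-\bar e'_m)(e_j+e'_j)\right].$$
Since $\sum_{j>m}\rho_j\le\rho_m/9$, the last sum is at most $\frac29\sum_m\rho_m^2\min\{Q^m\Delta,2\}$ in absolute value.

Let $M\ge0$ be the largest integer with $Q^M\Delta\le1$. For $m\le M$, use $\sin x-2x/9\ge x/2$ on $[0,1]$. The terms with $m>M$ total at least $-\frac{13}9\sum_{m>M}\rho_m^2\ge-2\Delta^\gamma$. Therefore
$$V_0\ge\frac\Delta2\sum_{m=-\infty}^{M}Q^{m(1-\gamma)}-2\Delta^\gamma\ge\left(\frac{G-1}2-2\right)\Delta^\gamma\ge\frac9\sigma\Delta^\gamma.$$
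Splitting the sums at $M$ in the same way gives $|Y-Y'|\le4\Delta^{\gamma/2}$ and $|V_0|=O(\Delta^\gamma)$. It follows that $|T-T'|=O(\Delta^{\gamma/2})$.

Set
$$y=AY,\qquad t=\left(\tfrac14+A^2(2\sigma T-|Y|^2)\right)^{1/2}.$$
For small $A$, the curve $z=(t,y,0)$ lies in the required set, and $|t-t'|\le A\Delta^{\gamma/2}$. Then
$$V(z,z')=\sigma A^2V_0\ge9A^2\Delta^\gamma,\qquad|z-z'|^2\le17A^2\Delta^\gamma,$$
and both inequalities follow. □

**Theorem 11:** For every $\sigma>0$ there are $\gamma\in(0,1)$ and $C$ with the following property. For each $\varepsilon\in(0,1/2]$, some starting point and some strictly convex $\varphi$ make rule (c) give $N(\varepsilon)\ge\varepsilon^{-1/\gamma}/C$ on problem (7).

**Proof:** Put $w=2\varepsilon$ and $u^0=(0,0,0,-\sqrt w)$. Cut $0$ is $w+\sqrt w\,u_4$, which is at most $w$ on $S$ and equals $w$ on the curve.

Let $s_1=0$, and let $s_{k+1}$ be the largest $s\in[s_k,1]$ with $c(z(s_k),z(s))\le w$. By uniform continuity, there is a first $N$ with $s_{N+1}=1$. Each step has length at most $(w/A^2)^{1/\gamma}$, so $N\ge(A^2/w)^{1/\gamma}$.

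Set $u^k=z(s_k)$ for $1\le k\le N$. By construction, $c(u^i,u^k)\ge w$ for $i<k$, with equality for $i=k-1$. Thus $(w,u^k)$ solves the $k^{th}$ master problem. For $k\ge2$, cut $k-1$ is nonpositive at $u^1,\dots,u^{k-1}$, so it is less than $w$ at every backward combination. Lemma 8 completes the proof. □

## 5. CONCLUSION

This paper examines what is lost when the subproblem is removed from the cutting plane algorithm for VIs. Convergence is retained: under consistent tie-breaking, every limit point of an infinite run is a solution for all continuous paramonotone mappings, and no 'strong' solution is needed. The loss is in the number of cuts. For strongly monotone Lipschitz gradient mappings, the worst case over consistent runs has exact order $\varepsilon^{-1}\log^{n-1}(1/\varepsilon)$, with constants depending on the dimension and the condition number. Arbitrary ties can destroy both conclusions, so a lexicographic or least-norm rule should be treated as part of the algorithm.

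Three questions are not settled here. The logarithmic factor is shown to be necessary for a rule chosen according to $\varepsilon$, and a particular rule such as least norm may avoid it. For asymmetric mappings, Theorem 11 shows that the exponent can exceed one but does not determine it. Finally, the proofs use cuts generated at the master solution itself and do not cover the line search of Nguyen and Dupuis.

## REFERENCES

Amenta, N., (1994), "Helly-Type Theorems and Generalized Linear Programming," *Discrete and Computational Geometry*, 12, 241-261.

Antonelli, G., and Young, R., (2024), "Vertical Curves and Vertical Fibers in the Heisenberg Group," preprint.

Auslender, A., (1976), *Optimisation: Méthodes Numériques*, Masson, Paris.

Cheney, E. W., and Goldstein, A. A., (1959), "Newton's Method for Convex Programming and Tchebycheff Approximation," *Numerische Mathematik*, 1, 253-268.

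Crouzeix, J.-P., Marcotte, P., and Zhu, D., (2000), "Conditions Ensuring the Applicability of Cutting-Plane Methods for Solving Variational Inequalities," *Mathematical Programming*, 88, 521-539.

Ford, L. R., (1938), "Fractions," *American Mathematical Monthly*, 45, 586-601.

Goffin, J.-L., Marcotte, P., and Zhu, D., (1997), "An Analytic Center Cutting Plane Method for Pseudomonotone Variational Inequalities," *Operations Research Letters*, 20, 1-6.

Gomory, R. E., (1963), "An Algorithm for Integer Solutions to Linear Programs," *Recent Advances in Mathematical Programming*, R. L. Graves and P. Wolfe (Eds.), McGraw-Hill, New York, 269-302.

Hough, M., (2026), "Convergence of the Frank-Wolfe Algorithm for Monotone Variational Inequalities," arXiv:2603.12104.

Kelley, J. E., (1960), "The Cutting-Plane Method for Solving Convex Programs," *Journal of SIAM*, 8, 703-712.

Kozhevnikov, A., (2011), "Roughness of Level Sets of Differentiable Maps on Heisenberg Group," preprint.

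Lawphongpanich, S., and Hearn, D. W., (1991), "Cutting Plane Algorithms for Maximin Problems," Report NPSOR-92-008, Naval Postgraduate School, Monterey, CA.

Lemaréchal, C., Nemirovskii, A., and Nesterov, Y., (1995), "New Variants of Bundle Methods," *Mathematical Programming*, 69, 111-147.

Nemirovski, A., Onn, S., and Rothblum, U. G., (2010), "Accuracy Certificates for Computational Problems with Convex Structure," *Mathematics of Operations Research*, 35, 52-78.

Nesterov, Y., (2004), *Introductory Lectures on Convex Optimization*, Kluwer, Boston.

Nguyen, S., and Dupuis, C., (1984), "An Efficient Method for Computing Traffic Equilibria in Networks with Asymmetric Transportation Costs," *Transportation Science*, 18, 185-202.

Zuhovickii, S. I., Poljak, R. A., and Primak, M. E., (1969), "Two Methods of Search for Equilibrium Points of n-Person Concave Games," *Soviet Mathematics Doklady*, 10, 279-282.
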